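\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\TO}{\widetilde{O}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\Badv}{B_{\mathrm{adv}}}
\newcommand{\Nt}{N_{\mathrm{tra}}}
\newcommand{\Nh}{N_{\mathrm{hum}}}
\newcommand{\hz}{\widehat{z}}
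\newcommand{\hx}{\widehat{x}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\texttt{REPLICA}}

\title{One Round of Human Feedback Suffices for\\ Reinforcement Learning with Linear Advantages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward-agnostic Preference-based Reinforcement Learning (PbRL) gathers its trajectories first and consults the human once. Existing guarantees for this protocol need a parametric model of the feedback, together with learnable transitions or an RL oracle. We show that no model of the rewards or transitions is needed. We assume only that the advantage functions of the policies in a given class are linear in $d$ known features, up to a state-dependent offset. This covers linear MDPs, linearly $Q^\pi$-realizable MDPs, and MDPs with arbitrary action-independent drift and rewards. With no feedback, our algorithm finds $\TO(dH)$ policies and expresses the value of every policy in the class as a known signed combination of their values. One batch of trajectory comparisons then yields an $\eps$-optimal policy, and the batch size scales as $d^2/\eps^2$. One batch of action comparisons also suffices, even when the link function is unknown, and in that case no exponential factor appears in any bound. We also show that a single round cannot be sample-efficient if only the optimal advantage is linear.
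\end{abstract}

\section{Introduction}

In PbRL an agent learns from human comparisons in place of numerical rewards \citep{christiano2017,ouyang2022}. Most provable methods alternate between exploring and asking, so annotators must stay available throughout training. \citet{zhan2023} proposed a \emph{reward-agnostic} protocol that avoids this. The agent explores with no feedback, submits one batch of queries, and then computes a policy.

They established the protocol under two kinds of assumptions. For trajectory comparisons, the reward is linear, and the transitions are either linear or learnable by an oracle. For action comparisons, the optimal advantage function is linear, and the transitions are known or learnable by an oracle. The number of labels is exponential in the range of the returns in the first case, and in the range of the advantages in the second.

In both cases the design is built from knowledge of the dynamics. This is a serious restriction, because a good decision depends only on how the actions at a state differ from one another. The rest of the environment may be far too complicated to model. This raises the following question.
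\begin{center}
\emph{Can the human stay out of the loop when only the differences between actions are modeled?}
\end{center}
The usual tools do not apply. Reward-free exploration optimizes artificial bonuses, and an assumption about the \emph{true} reward says nothing about the value functions of a bonus. There is also no reward model to fit to the comparisons.

We answer the question affirmatively. Our algorithm tries to imitate each policy by a \emph{signed} combination of the policies it has already run, and runs any policy for which this fails. Each such run produces either a new feature direction or a new linear equation that the unknown advantage parameters must satisfy. The equation can be written down without seeing any reward. Each event can occur only $\TO(dH)$ times, where $H$ is the horizon.

Our contributions are as follows.
\begin{itemize}
\item We prove that one round of trajectory comparisons suffices under linear advantages, with unknown and otherwise arbitrary rewards and transitions (Theorems~\ref{thm:traj} and~\ref{thm:global}). If returns lie in $[0,\rmax]$, a globally $\eps$-optimal policy is found from $\TO(d^3H^6\rmax^2/\eps^2)$ trajectories and $\TO(e^{\rmax}\rmax^2d^2H^2/\eps^2)$ labels. The bounds do not depend on the numbers of states and actions. They improve on \citet{zhan2023} even in linear MDPs.
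\item We prove that one round of action comparisons suffices with \emph{fully polynomial} sample complexity, for unknown transitions and an unknown link function (Theorem~\ref{thm:action}). At the cost of an exponential in the advantage range, the human does not even need to know the optimal $Q$-function. Judging actions under any known continuation policy is enough (Theorem~\ref{thm:novice}).
\item We show that linearity of the reward and of the optimal advantage is not enough. With $t$ rounds of feedback, $2^{\Omega(H/t)}$ trajectories may be required (Theorem~\ref{thm:lower}).
\end{itemize}
All of our results are statistical. The algorithms search over a policy class and are not computationally efficient.

\subsection{Related Works}

\citet{schlaginhaufen2025} give a tractable single-batch method for linear rewards, assuming an RL oracle for every such reward. \citet{wang2023} reduce PbRL to standard RL using a reward class and interactive queries. \citet{sekhari2023} learn from action comparisons interactively, in the manner of DAgger \citep{ross2011}. \citet{chen2025} remove the exponential dependence on the reward range in contextual bandits, again with interaction. Guarantees for trajectory-level feedback under general function approximation rely on a reward class and on coverage \citep{chenjia2025,ren2026}.

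Our assumption is the \emph{compatible function approximation} condition of policy gradient theory \citep{sutton1999}. It is usually paired with an exploratory state distribution \citep{agarwal2021}, and it is implied by linear $Q^\pi$-realizability.

The closest work technically is \citet{weisz2023}, who showed that linearly $Q^\pi$-realizable MDPs can be learned online in $\TO(d^7H^{11}/\eps^2)$ steps. We borrow two ideas from them. Differences of policy values supply further realizable functions, and a failed linear prediction reveals a direction in which all true parameters are small. Their algorithm is steered by per-step numerical rewards and works by skipping states at which the actions hardly differ. Ours uses neither device.

In the same setting, \citet{mhammedi2024} gives an oracle-efficient algorithm, and \citet{ke2026} give an efficient one for deterministic transitions. \citet{tkachuk2024} and \citet{zheng2026} study offline data that is assumed to have good coverage. All of these works observe per-step rewards and require the whole $Q$-function to be linear.

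\section{Preliminaries}

\subsection{MDPs with Linear Advantage Parametrization}

Consider an episodic MDP with horizon $H$, a countable state space $\SC$ and a finite action space $\A$. The initial distribution, the transitions and the reward $r^*=\{r^*_h\}_{h=1}^H$ are unknown. The learner can only run episodes from the initial distribution. Rewards are nonnegative, and their sum along any path from any state is at most $\rmax$. We write $r^*(\tau)$ for the total reward of a trajectory $\tau=(s_h,a_h)_{h=1}^H$.

\paragraph{Policies and value functions.} Policies are Markov. We write $Q^\pi_h$, $V^\pi_h$ and $A^\pi_h=Q^\pi_h-V^\pi_h$ for the usual functions, $V^\pi$ for the expected return, and $Q^*_h,V^*_h,A^*_h,V^*$ for the optimal ones. For a function $f_h$ of a state and an action, let $f_h(s,\pi):=\E_{a\sim\pi_h(\cdot|s)}f_h(s,a)$.

The learner is given a finite \emph{product class} $\Pi=\Pi_1\times\cdots\times\Pi_H$, in which the decision rule at each step is chosen separately. Section~\ref{sec:global} provides such a class that contains a near-optimal policy. The learner also knows features $\phi_h(s,a)\in\R^d$ with $\|\phi_h(s,a)\|\le R$.

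\begin{assumption}[Linear advantages]\label{ass:lin}
For every $\pi\in\Pi$ and $h\in[H]$ there is $\theta^\pi_h\in\R^d$ with $\|\theta^\pi_h\|\le B$ such that, for all $s,a,a'$,
\[
\big|A^\pi_h(s,a)-A^\pi_h(s,a')-\langle\phi_h(s,a)-\phi_h(s,a'),\theta^\pi_h\rangle\big|\le\eapp .
\]
\end{assumption}

The misspecification $\eapp\in[0,1/H]$ need not be known. The assumption holds with $\eapp=0$, for every $\Pi$, whenever the $Q$-functions of all policies are linear. Linear MDPs \citep{jin2020} are a special case. It also holds when only the effect of the action is linear:
\begin{equation}\label{eq:semi}
P_h(\cdot|s,a)=P^0_h(\cdot|s)+\langle\phi_h(s,a),p_h(\cdot)\rangle,\qquad r^*_h(s,a)=r^0_h(s)+\langle\phi_h(s,a),\vartheta_h\rangle .
\end{equation}
Here $p_h$ is a vector of bounded signed measures, and $\theta^\pi_h=\vartheta_h+\sum_{s'}p_h(s')V^\pi_{h+1}(s')$. The drift $P^0_h$ and the reward $r^0_h$ are arbitrary, so rewards, transitions and value functions are all nonparametric. For $H=1$, model \eqref{eq:semi} is a semiparametric bandit \citep{krishnamurthy2018}.

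\paragraph{Notation.} We take $B,R,\rmax\ge1$ and $\eps,\delta\in(0,1)$. Unmarked norms are Euclidean. Let $D:=dH$ and $\theta^\pi:=(\theta^\pi_h)_{h=1}^H\in\R^D$. Fix any $\pi^0\in\Pi$. For a trajectory $\tau$ and policies $\mu,\pi$, define
\[
z(\tau;\mu,\pi):=\big(\phi_h(s_h,\mu)-\phi_h(s_h,\pi)\big)_{h=1}^H\in\R^D .
\]
This vector records how $\mu$ and $\pi$ disagree at the states of $\tau$. The notation $\TO$ hides factors polylogarithmic in $1/\eps$, $1/\delta$ and the numerical parameters of the problem. It never hides a dependence on $|\SC|$, $|\A|$ or $|\Pi|$.

\subsection{Preference-Based Reinforcement Learning}

We use the protocol of \citet{zhan2023} in its strictest form. The learner collects $\Nt$ trajectories with no feedback. It then submits one batch of $\Nh$ queries about them, and returns a policy with no further interaction. Labels are conditionally independent given the queries. A query may appear more than once in the batch.

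\begin{assumption}[Trajectory comparisons]\label{ass:btl}
The label $o\in\{0,1\}$ of a pair $(\tau^0,\tau^1)$ satisfies $\BP(o=1)=\sigma(r^*(\tau^1)-r^*(\tau^0))$, where $\sigma(x)=1/(1+e^{-x})$.
\end{assumption}

\section{Algorithm: \alg}

The algorithm runs a sequence of \emph{anchor} policies $\mu^1,\mu^2,\ldots\in\Pi$, for $n$ episodes each. Let $\hE_k$ be the empirical average over the $k$-th batch of episodes, and put
\[
\hz_k(\pi):=\hE_k[z(\tau;\mu^k,\pi)]\in\R^D,\qquad \hx_k:=\big(1,\hz_k(\pi^0)\big)\in\R^{D+1}.
\]
Note that $\hz_k(\mu^k)=0$. The algorithm also keeps a list $\NC$ of \emph{null vectors} in $\R^D$, which will turn out to be nearly orthogonal to every $\theta^\pi$. Let $\rho\in(0,1)$ be a tolerance.

\begin{definition}[Covering and certificates]
A vector $y$ is \emph{covered} by a list $y_1,\ldots,y_j$ if $\|y-\sum_i\alpha_iy_i\|\le\rho$ for some coefficients with $\|\alpha\|\le1$. Given $K$ batches and a list $\NC$, a \emph{certificate} for $\pi$ is a vector $\alpha\in\R^K$ such that
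\[
\|\alpha\|\le1,\qquad\Big|\sum_{k}\alpha_k-1\Big|\le\rho,\qquad\sum_{k}\alpha_k\hz_k(\pi)\text{ is covered by }\NC .
\]
\end{definition}

\begin{algorithm}[t]
\caption{\texttt{REPLICA-exploration}}\label{alg:explore}
\begin{algorithmic}[1]
\State \textbf{Input}: class $\Pi$, tolerance $\rho$, batch size $n$. Set $K\gets0$ and let $\NC$ be empty.
\While{some policy in $\Pi$ has no certificate}
\State Set $K\gets K+1$ and let $\mu^K$ be such a policy.
\State Run $\mu^K$ for $n$ episodes in the \textbf{environment}.
\If{$\hx_K$ is covered by $\hx_1,\ldots,\hx_{K-1}$, with coefficients $\alpha$}
\State Append $\sum_{k<K}\alpha_k\hz_k(\mu^K)$ to $\NC$.
\EndIf
\EndWhile
\State Return the anchors, their batches, and a certificate $\alpha^\pi\in\R^K$ for each $\pi\in\Pi$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\alg: Replicating Policies by Linear Combinations of Anchors}\label{alg:main}
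\begin{algorithmic}[1]
\State \textbf{Input}: class $\Pi$, parameters $\rho,n,m,L$. Run Algorithm~\ref{alg:explore}.
\State For each $k\in[K]$, draw $m$ fresh pairs $\tau^0\sim\pi^0$, $\tau^1\sim\mu^k$ from the \textbf{environment}.
\State In one batch, obtain $L$ labels for each pair from the \textbf{human}.
\State Let $\widehat\Delta_k$ be the average of the statistic \eqref{eq:logit} over the $m$ pairs of anchor $k$.
\State Return $\hpi\in\arg\max_{\pi\in\Pi}\sum_k\alpha^\pi_k\widehat\Delta_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm}

Algorithm~\ref{alg:main} has four steps.

\paragraph{Step 1: Exploration without feedback (Algorithm~\ref{alg:explore}).} To explain the idea, we ignore sampling error and take $\rho=\eapp=0$. The performance difference lemma gives
\[
V^{\mu^k}=V^\pi+\langle\hz_k(\pi),\theta^\pi\rangle .
\]
If the null vectors are orthogonal to $\theta^\pi$, a certificate cancels the unknown inner product and leaves $V^\pi=\sum_k\alpha_kV^{\mu^k}$.

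Orthogonality comes from a structural fact (Lemma~\ref{lem:structure}). For \emph{any} two policies $\pi,\pi'\in\Pi$, the number $\langle\hz_k(\pi),\theta^{\pi'}\rangle$ is a linear function of $\hx_k$. If $\hx_K=\sum_{k<K}\alpha_k\hx_k$, it follows that
\[
\Big\langle\sum_{k<K}\alpha_k\hz_k(\mu^K),\theta^{\pi'}\Big\rangle=\langle\hz_K(\mu^K),\theta^{\pi'}\rangle=0 .
\]
This null vector is new, since otherwise $\mu^K$ would have had a certificate. Every iteration therefore makes progress in one of the two lists.

\paragraph{Step 2: Collection of preference feedback.} The human compares trajectories of the anchors with trajectories of $\pi^0$.

\paragraph{Step 3: Estimation of the anchor values.} There is no reward model to fit. We estimate the log-odds of each pair directly from its labels $o_1,\ldots,o_L$ by
\begin{equation}\label{eq:logit}
\ell(o):=\sum_{i=1}^L\frac1i\Big(\one\{o_1=\cdots=o_i=1\}-\one\{o_1=\cdots=o_i=0\}\Big).
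\end{equation}
This is a truncated, non-adaptive form of inverse binomial sampling \citep{degroot1959}.

\paragraph{Step 4: Policy output.} The certificates convert the $K$ estimated numbers into an estimate of the value of every policy.

\subsection{Analysis}

Let $\eps_0:=\eps/24$ and $W:=2H^{3/2}(B+\rmax)$. Let $T$ be the least positive integer with
\begin{equation}\label{eq:T}
T>2(D+1)\log_2\big(1+5T^3HR^2W^2/\eps_0^2\big),
\end{equation}
so that $T=\TO(dH)$. Write $\Gamma:=TH^2\eapp$, and set
\begin{align}
\rho&:=\frac{\eps_0}{W\sqrt T},& n&:=\Big\lceil\frac{128H^3\rmax^2T}{\eps_0^2}\log\frac{4\cdot5^{T+2D}|\Pi|}{\delta}\Big\rceil,\label{eq:n}\\
L&:=\Big\lceil(1+e^{\rmax})\log\frac{3\sqrt T}{\eps_0}\Big\rceil,& m&:=\Big\lceil\frac{8T(1+\log L)^2}{\eps_0^2}\log\frac{4T}{\delta}\Big\rceil.\label{eq:m}
\end{align}
All of our upper bounds rest on the following property of Step 1, which is proved in Appendix~\ref{app:explore}.

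\begin{proposition}\label{prop:explore}
Algorithm~\ref{alg:explore} always stops with $K<T$. Under Assumption~\ref{ass:lin}, with probability at least $1-\delta/2$, for all $\pi,\pi'\in\Pi$,
\begin{align}
\Big|V^\pi-\sum_k\alpha^\pi_kV^{\mu^k}\Big|&\le\frac\eps4+3\Gamma,\label{eq:replicate}\\
\Big|V^\pi-V^{\pi'}-\sum_k\alpha^\pi_k\,\hE_k\Big[\sum_{h=1}^HA^{\pi'}_h(s_h,\pi)\Big]\Big|&\le\frac\eps2+7\Gamma.\label{eq:emp-pdl}
\end{align}
One event serves for all rewards that satisfy Assumption~\ref{ass:lin}.
\end{proposition}

Inequality \eqref{eq:replicate} reduces the problem to estimating $K$ average returns, which trajectory comparisons can do. Inequality \eqref{eq:emp-pdl} says that the collected states can replace the state distribution of any $\pi\in\Pi$ in the performance difference lemma. We will use it for action comparisons.

\begin{theorem}\label{thm:traj}
Under Assumptions~\ref{ass:lin} and~\ref{ass:btl}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
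\[
\max_{\pi\in\Pi}\Big|\sum_k\alpha^\pi_k\widehat\Delta_k-(V^\pi-V^{\pi^0})\Big|\le\frac\eps3+3\Gamma,
\qquad
V^{\hpi}\ge\max_{\pi\in\Pi}V^\pi-\frac{2\eps}3-6\Gamma .
\]
It uses one round of feedback, and
\[
\Nt=\TO\Big(\frac{d^2H^5\rmax^2(dH+\log|\Pi|)}{\eps^2}\Big),\qquad
\Nh=\TO\Big(\frac{e^{\rmax}\rmax^2d^2H^2}{\eps^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:traj}. The number of labels does not depend on the complexity of the reward, the transitions or the policy class. The norm bounds $B$ and $R$ enter only through logarithms.

\begin{remark}\label{rem:exp}
A standard two-point argument shows that trajectory comparisons must cost $e^{\Omega(\rmax)}$, even with interaction. Let $\rmax\ge4$. Take two tabular MDPs in which one initial action leads to return $0$ or $\rmax$ with equal probability, and the other leads to return $\rmax/2\pm1$. No policy is $1/4$-optimal in both. A label favors a strictly worse trajectory with probability at most $e^{1-\rmax/2}$. Hence the two transcripts are within total variation distance $2\Nh e^{1-\rmax/2}$. Section~\ref{sec:action} avoids this barrier.
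\end{remark}

\section{\alg\ in Linearly Realizable MDPs}\label{sec:global}

To compete with the best of all policies, take a minimal $\eta/(2RH)$-net of the ball of radius $B$ in $\R^d$. Let $\Pi^\eta$ consist of the deterministic policies
\[
\pi_h(s)=\arg\max_a\langle\phi_h(s,a),\theta_h\rangle
\]
with each $\theta_h$ in the net and ties broken in a fixed order. This is a product class, and $\log|\Pi^\eta|\le dH\log(1+4BRH/\eta)$.

\begin{proposition}\label{prop:greedy}
If Assumption~\ref{ass:lin} holds for $\Pi^\eta$, then some $\tpi\in\Pi^\eta$ satisfies $V^*_h(s)-V^{\tpi}_h(s)\le\eta+H\eapp$ for all $h$ and $s$.
\end{proposition}

The proof is in Appendix~\ref{app:greedy}. Combining it with Theorem~\ref{thm:traj} gives the next result.

\begin{theorem}\label{thm:global}
Suppose that Assumption~\ref{ass:lin} holds for $\Pi=\Pi^{\eps/3}$ and that Assumption~\ref{ass:btl} holds. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a policy with $V^{\hpi}\ge V^*-\eps-\TO(dH^3)\,\eapp$, using
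\[
\Nt=\TO\big(d^3H^6\rmax^2/\eps^2\big),\qquad\Nh=\TO\big(e^{\rmax}\rmax^2d^2H^2/\eps^2\big).
\]
\end{theorem}

Theorem~2 of \citet{zhan2023} treats linear MDPs. Suppressing $B$ and $R$, it uses $\TO(d^5H^9\log\mathcal N_\Pi/\eps^2)$ exploratory trajectories, where $\mathcal N_\Pi$ is a covering number of the policy class. It also uses $\TO(e^{4\rmax}d^2H^5/\eps^2)$ labels. Theorem~\ref{thm:global} lowers both bounds and assumes neither linear rewards nor linear transitions. Unlike their algorithm, ours requests several labels for each pair.

The result also improves what is known for numerical feedback. If total returns are observed, they can replace $\ell(o)$ in Step 3. With $\rmax=H$, linearly $Q^\pi$-realizable MDPs are then solved in $\TO(d^3H^9/\eps^2)$ steps, compared with $\TO(d^7H^{11}/\eps^2)$ in \citet{weisz2023}.

\section{\alg\ with Action-Based Comparison}\label{sec:action}

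Now the human is shown a step $h$, a visited state $s$ and two actions. Let $\Badv\in[1,\rmax]$ bound the difference between any two action values at a state, for the $Q$-function by which the human judges.

\begin{assumption}[Action comparisons]\label{ass:action}
The label of $(h,s,a^0,a^1)$ satisfies
\[
\BP(o=1)=\tfrac12+\psi\big(A^*_h(s,a^1)-A^*_h(s,a^0)\big).
\]
The unknown function $\psi:\R\to[-\frac12,\frac12]$ is odd, nondecreasing and $C_\psi$-Lipschitz, and $\psi(x)\ge c_\psi\min\{x,1\}$ for $x\ge0$. The constants $c_\psi\in(0,\frac12]$ and $C_\psi\ge1$ are known.
\end{assumption}

The logistic model of \citet{zhan2023} satisfies this with $c_\psi=1/5$ and $C_\psi=1$, whatever the value of $\Badv$.

\subsection{Algorithm}

Set
\[
\xi:=\frac{c_\psi\eps}{12H\Badv},\qquad\eta:=\frac{\xi}{C_\psi\sqrt T},\qquad\Pi:=\Pi^\eta,\qquad
M:=\Big\lceil\frac{4|\A|^2}{\xi^2}\log\frac{2\cdot5^T|\Pi|^2}{\delta}\Big\rceil .
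\]
There is no circularity, since $T$ does not depend on $\Pi$. The algorithm \texttt{REPLICA-action} has four steps.

\paragraph{Step 1: Exploration without feedback.} Run Algorithm~\ref{alg:explore}.

\paragraph{Step 2: Collection of preference feedback.} For each $k\in[K]$, form $M$ independent queries. For each query, choose uniformly and independently a trajectory of batch $k$, a step $h$ and two actions $a^0,a^1$. Let $s$ be the state of that trajectory at step $h$. Submit all queries together.

\paragraph{Step 3: Estimation of win rates.} For $\pi,\pi'\in\Pi$, let $\hG_k(\pi',\pi)$ be the average, over the queries of batch $k$, of
\begin{equation}\label{eq:X}
|\A|^2\,\one\{a^1=\pi'_h(s),\ a^0=\pi_h(s)\}\,\big(o-\tfrac12\big).
\end{equation}

\paragraph{Step 4: Policy output.} Return $\hpi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\|\hG(\pi',\pi)_+\|$. Here $\hG=(\hG_k)_{k\le K}$, and $(\cdot)_+$ is the coordinatewise positive part. This is a variant of the min-max rule for contextual dueling bandits \citep{dudik2015}.

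\subsection{Analysis}

\begin{theorem}\label{thm:action}
Suppose that Assumption~\ref{ass:lin} holds for $\Pi^\eta$ with $\eapp=0$, and that Assumption~\ref{ass:action} holds. With probability at least $1-\delta$, \texttt{REPLICA-action} returns a policy with $V^{\hpi}\ge V^*-\eps$. It uses one round of feedback, and
\[
\Nt=\TO\Big(\frac{d^3H^6\rmax^2}{\eps^2}\Big),\qquad
\Nh=\TO\Big(\frac{|\A|^2\Badv^2d^2H^4}{c_\psi^2\eps^2}\Big).
\]
\end{theorem}

Theorem~3 of \citet{zhan2023} assumes known transitions and pays a factor $e^{\Theta(\Badv)}$ to invert the link function. We never invert it. By \eqref{eq:emp-pdl}, a policy in $\Pi$ that chooses good actions at the collected states is near-optimal. The learner therefore never needs to know \emph{how} bad a bad action is. This replaces the exponential by $|\A|^2\Badv^2$.

The same inequality gives a non-interactive counterpart of DAgger. Suppose an expert $\pi'\in\Pi$, optimal or not, labels the collected states with its actions. Then every $\pi\in\Pi$ that agrees with $\pi'$ at those states has value within $\eps/2+7\Gamma$ of $V^{\pi'}$.

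Assumption~\ref{ass:action} asks the human to know the optimal $Q$-function. Suppose instead that the human judges an action by what would happen if a given policy $\pi^E$ took over:
\begin{equation}\label{eq:novice}
\BP(o=1)=\sigma\big(Q^{\pi^E}_h(s,a^1)-Q^{\pi^E}_h(s,a^0)\big).
\end{equation}
Following such advice gives only one step of policy improvement. Combined with the certificates, it gives full optimization.

\begin{theorem}\label{thm:novice}
Let Assumption~\ref{ass:lin} hold, and let $\pi^E$ be any known policy, possibly outside $\Pi$. The suboptimality and trajectory bounds of Theorems~\ref{thm:traj} and~\ref{thm:global} are attained with one round of $\TO(e^{\Badv}\Badv^2d^2H^4/\eps^2)$ labels of the form \eqref{eq:novice}.
\end{theorem}

Finally, \citet{zhan2023} assume that only the \emph{optimal} advantage is linear. When the transitions are unknown, this does not keep the human out of the loop.

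\begin{theorem}\label{thm:lower}
Let $1\le t<H$. There is a family of deterministic MDPs with two actions, $\rmax=1$ and common features of dimension $3$, in which $r^*_h$ and $A^*_h$ are linear, such that the following holds. Consider a learner that runs at most $\Nt$ episodes and consults the human in $t$ rounds. In each round it may request any number of comparisons of collected trajectories (Assumption~\ref{ass:btl}), or of actions at visited states (Assumption~\ref{ass:action} with the logistic link). If on every member of the family it returns a $1/(2H)$-optimal policy with probability at least $1/2$, then
\[
\Nt\ge2^{\lfloor H/(t+1)\rfloor-1}-2 .
\]
\end{theorem}

The three theorems of this section are proved in Appendix~\ref{app:action}.

\section{Summary}

Reward-agnostic PbRL does not need a model of the rewards or of the transitions. When the advantages of a product class of policies are linear, one exploration phase prepares for a single batch of either trajectory or action comparisons. With action comparisons, every bound is polynomial.

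We do not settle the optimal number of trajectories, and our bound is cubic in $d$. We also do not provide an efficient implementation. For general product classes one should not expect one, since \citet{karimi2025} prove NP-hardness for open-loop policies with linear $Q$-functions.

\appendix

\section{Proof of Proposition~\ref{prop:explore}}\label{app:explore}

We use the performance difference lemma \citep{kakade2002}. For any policies $\mu$ and $\pi$,
\begin{equation}\label{eq:pdl}
V^\mu-V^\pi=\E_{\tau\sim\mu}\Big[\sum_{h=1}^HA^\pi_h(s_h,\mu)\Big],
\end{equation}
and the same holds from any starting step and state.

For a bounded random variable $Y$, let $\|Y\|_{\sg}$ be the least $c\ge0$ such that $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2c^2/2}$ for all $\lambda\in\R$. By H\"older's inequality this is a seminorm, and it vanishes only when $Y$ is almost surely constant. By Hoeffding's lemma, $\|Y\|_{\sg}\le\sup|Y|$. Put $\varsigma:=2H^{3/2}\rmax$.

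We need three lemmas, which are proved in the subsections below. The first is the structural fact behind the null vectors.

\begin{lemma}\label{lem:structure}
Under Assumption~\ref{ass:lin}, for all $\pi,\pi'\in\Pi$ there is $(b,w)\in\R\times\R^D$ with $\|(b,w)\|\le W$ such that the following holds. For every policy $\mu$ and $\tau\sim\mu$, the variable
\[
Y:=\langle z(\tau;\mu,\pi),\theta^{\pi'}\rangle-b-\langle z(\tau;\mu,\pi^0),w\rangle
\]
satisfies $|\E Y|\le H^2\eapp$ and $\|Y\|_{\sg}\le\varsigma$.
\end{lemma}

The second lemma controls the sampling error of all batches together and does not involve the reward. For $\pi\in\Pi$ and $v=(v',v'')\in\R^D\times\R^D$, let
\[
F_{\mu,\pi,v}(\tau):=\langle z(\tau;\mu,\pi),v'\rangle-\langle z(\tau;\mu,\pi^0),v''\rangle,\qquad
\|v\|_\pi:=\max_{\mu\in\Pi}\|F_{\mu,\pi,v}(\tau)\|_{\sg},
\]
where $\tau\sim\mu$ inside the maximum. Let $e_k(\pi,v):=(\hE_k-\E_{\tau\sim\mu^k})F_{\mu^k,\pi,v}$ if batch $k$ is collected, and $e_k(\pi,v):=0$ otherwise. Write $e(\pi,v):=(e_k(\pi,v))_{k\le T}$.

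\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, we have $\|e(\pi,v)\|\le\eps_0/\sqrt T$ for all $\pi\in\Pi$ and all $v$ with $\|v\|_\pi\le\varsigma$.
\end{lemma}

The third lemma is the usual elliptical potential argument.

\begin{lemma}\label{lem:potential}
In a list of at most $T$ vectors in $\R^p$ with squared norms at most $C$, at most $p\log_2(1+TC/\rho^2)$ vectors fail to be covered by their predecessors.
\end{lemma}

\paragraph{Termination.} Consider iteration $t$. Suppose that $\hx_t$ is covered by its predecessors, with coefficients $\alpha$. The first coordinate shows that $|\sum_{k<t}\alpha_k-1|\le\rho$. Since $\mu^t$ had no certificate, the appended vector $\sum_{k<t}\alpha_k\hz_k(\mu^t)$ is not covered by the earlier null vectors. Thus every iteration adds an uncovered vector to one of the two lists.

During the first $T$ iterations, $\|\hx_k\|^2\le1+4HR^2$, and every null vector has squared norm at most $4THR^2$. Both are at most $C:=5THR^2$. If $T$ iterations were executed, Lemma~\ref{lem:potential} would give
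\[
T\le2(D+1)\log_2(1+5T^2HR^2/\rho^2).
\]
By the choice of $\rho$, this contradicts \eqref{eq:T}. Hence $K<T$.

From now on we work on the event of Lemma~\ref{lem:conc}, with any reward that satisfies Assumption~\ref{ass:lin}. Recall that $\rho W=\eps_0/\sqrt T$.

\paragraph{Null vectors are nearly orthogonal to all parameters.} Let $\nu\in\NC$ be created in iteration $t$ from coefficients $\alpha$, and put $\gamma:=(\alpha_1,\ldots,\alpha_{t-1},-1)$. Since $\hz_t(\mu^t)=0$,
\[
\nu=\sum_{k\le t}\gamma_k\hz_k(\mu^t),\qquad\Big\|\sum_{k\le t}\gamma_k\hx_k\Big\|\le\rho,\qquad\|\gamma\|\le\sqrt2 .
\]
Fix $\pi'\in\Pi$, and take $(b,w)$ from Lemma~\ref{lem:structure} for the pair $(\mu^t,\pi')$. Define
\[
\widehat Y_k:=\langle\hz_k(\mu^t),\theta^{\pi'}\rangle-\langle\hx_k,(b,w)\rangle,\qquad k\le t .
\]
By Lemma~\ref{lem:structure}, the vector $v=(\theta^{\pi'},w)$ has $\|v\|_{\mu^t}\le\varsigma$, and $|\widehat Y_k-e_k(\mu^t,v)|\le H^2\eapp$. Hence $\|\widehat Y\|\le\eps_0/\sqrt T+\sqrt TH^2\eapp$. It follows that
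\[
|\langle\nu,\theta^{\pi'}\rangle|
=\Big|\sum_k\gamma_k\widehY_k+\Big\langle\sum_k\gamma_k\hx_k,(b,w)\Big\rangle\Big|
\le\frac{(\sqrt2+1)\eps_0}{\sqrt T}+\sqrt{2T}H^2\eapp .
\]

Now fix $\pi\in\Pi$. Its certificate satisfies $\|\sum_k\alpha^\pi_k\hz_k(\pi)-\sum_{\nu\in\NC}\beta_\nu\nu\|\le\rho$ for some $\beta$ with $\|\beta\|_1\le\sqrt T$. Since $\|\theta^{\pi'}\|\le W$, we obtain, for all $\pi,\pi'\in\Pi$,
\begin{equation}\label{eq:orth}
\Big|\sum_k\alpha^\pi_k\langle\hz_k(\pi),\theta^{\pi'}\rangle\Big|\le4\eps_0+2\Gamma .
\end{equation}

\paragraph{From certificates to values.} We have $|\langle z(\tau;\mu,\pi'),\theta^{\pi'}\rangle|\le H(\rmax+\eapp)\le\varsigma$. Thus Lemma~\ref{lem:conc} applies to $\pi'$ and $v=(\theta^{\pi'},0)$. By \eqref{eq:pdl} and Assumption~\ref{ass:lin},
\[
\big|V^{\mu^k}-V^{\pi'}-\langle\hz_k(\pi'),\theta^{\pi'}\rangle\big|\le|e_k(\pi',v)|+H\eapp .
\]
Multiply by $\alpha^\pi_k$ and sum over $k$. By Cauchy--Schwarz, the total error is at most $\eps_0+\Gamma$. Also $|\sum_k\alpha^\pi_k-1|\,V^{\pi'}\le\rho\rmax\le\eps_0$. Together with \eqref{eq:orth}, this gives
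\begin{equation}\label{eq:master}
\Big|\sum_k\alpha^\pi_kV^{\mu^k}-V^{\pi'}-\sum_k\alpha^\pi_k\langle\hz_k(\pi')-\hz_k(\pi),\theta^{\pi'}\rangle\Big|\le6\eps_0+3\Gamma=\frac\eps4+3\Gamma .
\end{equation}
The case $\pi'=\pi$ is \eqref{eq:replicate}. For general $\pi'$,
\[
\langle\hz_k(\pi')-\hz_k(\pi),\theta^{\pi'}\rangle=\hE_k\Big[\sum_h\langle\phi_h(s_h,\pi)-\phi_h(s_h,\pi'),\theta^{\pi'}_h\rangle\Big],
\]
which is within $H\eapp$ of $\hE_k[\sum_hA^{\pi'}_h(s_h,\pi)]$. Making this replacement in \eqref{eq:master} costs at most $\sqrt TH\eapp\le\Gamma$. Combining the result with \eqref{eq:replicate} proves \eqref{eq:emp-pdl}. \qed

\subsection{Proof of Lemma~\ref{lem:structure}}

Define $g_h(s):=Q^{\pi'}_h(s,\pi)-Q^{\pi'}_h(s,\pi^0)$, so that $|g_h|\le\rmax$. We treat $g$ as an auxiliary reward and let
\[
U_j(s,a):=\E_{\pi^0}\Big[\sum_{h>j}g_h(s_h)\,\Big|\,s_j=s,\ a_j=a\Big].
\]

We first show that the action differences of $U_j$ are nearly linear. Because $\Pi$ is a product class, it contains the policies
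\[
\chi^h:=(\pi^0_1,\ldots,\pi^0_{h-1},\pi_h,\pi'_{h+1},\ldots,\pi'_H),\qquad
\bar\chi^h:=(\pi^0_1,\ldots,\pi^0_{h-1},\pi^0_h,\pi'_{h+1},\ldots,\pi'_H).
\]
These differ only at step $h$. For $j<h$ we therefore have
\[
Q^{\chi^h}_j(s,a)-Q^{\bar\chi^h}_j(s,a)=\E_{\pi^0}[g_h(s_h)\mid s_j=s,\ a_j=a].
\]
Put $u_j:=\sum_{h>j}(\theta^{\chi^h}_j-\theta^{\bar\chi^h}_j)$. Summing over $h>j$ and applying Assumption~\ref{ass:lin} gives
\begin{equation}\label{eq:U}
\big|U_j(s,a)-U_j(s,a')-\langle\phi_j(s,a)-\phi_j(s,a'),u_j\rangle\big|\le2(H-j)\eapp .
\end{equation}

Next let $J_h(s):=g_h(s)+U_h(s,\pi^0)$, and let $U_0$ be the constant $\E J_1(s_1)$. Then $|J_h|\le H\rmax$ and $U_H=0$. For $h\ge2$, the quantity $U_{h-1}(s,a)$ is the expectation of $J_h$ at the state that follows $(s,a)$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_hg_h(s_h)=U_0+S+\sum_h\big(U_h(s_h,\mu)-U_h(s_h,\pi^0)\big),
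\end{equation}
where $S:=\sum_{h}\big(J_h(s_h)-U_{h-1}(s_{h-1},\mu)\big)$. Under $\mu$, the terms of $S$ are martingale differences for the filtration generated by the states. Each lies conditionally in an interval of length $2H\rmax$. Hence $\E S=0$ and $\|S\|_{\sg}\le H^{3/2}\rmax$.

Finally,
\[
\langle z(\tau;\mu,\pi),\theta^{\pi'}\rangle=\langle z(\tau;\mu,\pi^0),\theta^{\pi'}\rangle-\sum_h\langle\phi_h(s_h,\pi)-\phi_h(s_h,\pi^0),\theta^{\pi'}_h\rangle .
\]
The last sum is within $H\eapp$ of $\sum_hg_h(s_h)$. By \eqref{eq:U}, the last sum in \eqref{eq:tele} is within $H(H-1)\eapp$ of $\langle z(\tau;\mu,\pi^0),u\rangle$.

Take $b:=-U_0$ and $w:=\theta^{\pi'}-u$. Neither depends on $\mu$, and $|Y+S|\le H^2\eapp$ on every trajectory. Therefore $|\E Y|\le H^2\eapp$ and $\|Y\|_{\sg}\le H^{3/2}\rmax+H^2\eapp\le\varsigma$. Since $|b|\le H\rmax$ and $\|w_h\|\le2HB$, we have $\|(b,w)\|\le W$. \qed

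\subsection{Proof of Lemma~\ref{lem:conc}}

Fix $\pi$. The map $v\mapsto e(\pi,v)$ is linear, and it vanishes almost surely on the kernel of the seminorm $\|\cdot\|_\pi$. We may therefore pass to the quotient space, which has dimension at most $2D$. Choose a $1/2$-net of its unit ball with at most $5^{2D}$ points. Choose also a $1/2$-net of the unit ball of $\R^T$ with at most $5^T$ points.

Fix $v$ and $\gamma$ in these nets. The earlier batches determine whether batch $k$ is collected and which policy $\mu^k$ is used. Given them, $e_k(\pi,v)$ is either zero or an average of $n$ independent centered variables with $\|\cdot\|_{\sg}\le1$. Conditioning successively gives
\[
\E\exp\big(\lambda\langle\gamma,e(\pi,v)\rangle\big)\le\exp\big(\lambda^2/(2n)\big).
\]
Put $\iota:=\log(4\cdot5^{T+2D}|\Pi|/\delta)$. By a union bound, with probability at least $1-\delta/2$ we have $|\langle\gamma,e(\pi,v)\rangle|\le\sqrt{2\iota/n}$ for all $\pi$ and all net points.

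Passing from each net to its ball costs a factor of $2$. For $\|v\|_\pi\le\varsigma$ we get $\|e(\pi,v)\|\le4\varsigma\sqrt{2\iota/n}$. This is at most $\eps_0/\sqrt T$ by \eqref{eq:n}. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Let $\Lambda_i:=\rho^2I+\sum_{j<i}y_jy_j^\top$. Put $\alpha_j:=y_j^\top\Lambda_i^{-1}y_i$ for $j<i$, and $u:=\rho\Lambda_i^{-1}y_i$. Then
\[
y_i=\sum_{j<i}\alpha_jy_j+\rho u,\qquad\|\alpha\|^2+\|u\|^2=y_i^\top\Lambda_i^{-1}y_i .
\]
So if $y_i$ is not covered by its predecessors, then $y_i^\top\Lambda_i^{-1}y_i>1$ and $\det\Lambda_{i+1}>2\det\Lambda_i$. The determinant never decreases, and over the whole list it grows by a factor of at most $(1+TC/\rho^2)^p$. \qed

\section{Proof of Theorem~\ref{thm:traj}}\label{app:traj}

\begin{lemma}\label{lem:logit}
Let $o_1,\ldots,o_L$ be independent Bernoulli variables with mean $\sigma(x)$, where $|x|\le c$ and $L\ge1+e^c$. Then $|\ell(o)|\le1+\log L$ and $|\E\ell(o)-x|\le\exp(-L/(1+e^c))$.
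\end{lemma}

\begin{proof}
The first claim is the usual bound on a harmonic sum. For the second, let $p:=\sigma(x)$. Then
\[
x=\log p-\log(1-p)=\sum_{i\ge1}\frac{p^i-(1-p)^i}{i},
\]
and $\E\ell(o)$ is the sum of the first $L$ terms. Let $q:=\max\{p,1-p\}\le1-1/(1+e^c)$. The remainder has absolute value at most $q^L/(L(1-q))\le q^L\le\exp(-L/(1+e^c))$.
\end{proof}

Condition on the outcome of Algorithm~\ref{alg:explore}, and let $\Delta_k:=V^{\mu^k}-V^{\pi^0}$. By Lemma~\ref{lem:logit} and \eqref{eq:m}, the estimate $\widehat\Delta_k$ averages $m$ independent variables bounded by $1+\log L$. Their common mean is within $\eps_0/(3\sqrt T)$ of $\Delta_k$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every $\widehat\Delta_k$ is within $\eps_0/(2\sqrt T)$ of its mean. In that case $\|\widehat\Delta-\Delta\|\le\eps_0$. On the intersection with the event of Proposition~\ref{prop:explore}, every $\pi\in\Pi$ satisfies
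\[
\Big|\sum_k\alpha^\pi_k\widehat\Delta_k-(V^\pi-V^{\pi^0})\Big|
\le\|\widehat\Delta-\Delta\|+\Big(\frac\eps4+3\Gamma\Big)+\rho\rmax\le\frac\eps3+3\Gamma .
\]
Applying this to $\hpi$ and to a best policy in $\Pi$ gives the bound on the suboptimality.

Finally, $\Nt\le T(n+2m)$ and $\Nh\le TmL$. Since $T=\TO(dH)$ and $\log L=\TO(\rmax)$, the stated sample sizes follow. \qed

\section{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}

We define $\tpi$ backward in $h$. Suppose that $\tpi_{h+1},\ldots,\tpi_H$ have been chosen. Take any $\pi\in\Pi^\eta$ that ends with these rules. Then $Q^{\tpi}_h=Q^\pi_h$, however the remaining rules of $\tpi$ are chosen.

Let $\widetilde\theta_h$ be a net point closest to $\theta^\pi_h$, and let $\tpi_h$ be greedy for $\widetilde\theta_h$. For all $s$ and $a$,
\[
A^{\tpi}_h(s,a)\le\langle\phi_h(s,a)-\phi_h(s,\tpi),\widetilde\theta_h\rangle+2R\|\widetilde\theta_h-\theta^\pi_h\|+\eapp\le\frac\eta H+\eapp .
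\]
Now apply \eqref{eq:pdl} from step $h$ and state $s$, with $\mu$ optimal and $\pi=\tpi$. \qed

\section{Proofs in Section~\ref{sec:action}}\label{app:action}

\subsection{Proof of Theorem~\ref{thm:action}}

Condition on the outcome of Algorithm~\ref{alg:explore}, and suppose that \eqref{eq:emp-pdl} holds. The variable \eqref{eq:X} has mean
\[
G_k(\pi',\pi):=\frac1H\hE_k\Big[\sum_h\psi\big(A^*_h(s_h,\pi')-A^*_h(s_h,\pi)\big)\Big].
\]
Its second moment is $|\A|^2/4$, and it differs from its mean by at most $|\A|^2$. For fixed $\pi,\pi'$ and $\|\gamma\|\le1$, Bernstein's inequality gives
\[
\BP\Big(\langle\gamma,\hG(\pi',\pi)-G(\pi',\pi)\rangle>\frac\xi2\Big)\le\exp\Big(-\frac{M\xi^2}{4|\A|^2}\Big).
\]
Take a union bound over $\pi$, $\pi'$ and a $1/2$-net of the unit ball. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:G}
\|\hG(\pi',\pi)-G(\pi',\pi)\|\le\xi\qquad\text{for all }\pi,\pi'\in\Pi .
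\end{equation}

Let $\tpi$ be given by Proposition~\ref{prop:greedy}. Both $V^*_h-V^{\tpi}_h$ and $Q^*_h-Q^{\tpi}_h$ take values in $[0,\eta]$. Hence $|A^*_h-A^{\tpi}_h|\le\eta$, and in particular $A^*_h(s,\tpi)\ge-\eta$. Since $A^*_h\le0$, it follows that $G_k(\pi',\tpi)\le C_\psi\eta=\xi/\sqrt T$ for every $k$ and $\pi'$.

The map $y\mapsto\|y_+\|$ is $1$-Lipschitz. So \eqref{eq:G} and the definition of $\hpi$ give
\[
\|G(\tpi,\hpi)_+\|\le\xi+\max_{\pi'}\|\hG(\pi',\hpi)_+\|\le\xi+\max_{\pi'}\|\hG(\pi',\tpi)_+\|\le3\xi .
\]

Let $f_h(s):=-A^*_h(s,\hpi)\in[0,\Badv]$, and let $\bar f_k:=\frac1H\hE_k[\sum_hf_h(s_h)]$. The properties of $\psi$ imply
\[
\frac{c_\psi}{\Badv}f_h(s)\le\psi(f_h(s))\le\psi\big(A^*_h(s,\tpi)-A^*_h(s,\hpi)\big)+C_\psi\eta .
\]
Averaging yields $0\le(c_\psi/\Badv)\bar f_k\le G_k(\tpi,\hpi)+\xi/\sqrt T$. Therefore
\[
\|\bar f\|\le\frac{4\xi\Badv}{c_\psi}=\frac{\eps}{3H}.
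\]

Now apply \eqref{eq:emp-pdl} with $\pi=\hpi$ and $\pi'=\tpi$. Since $|A^{\tpi}_h(s,\hpi)|\le f_h(s)+\eta$ and $\|\alpha^{\hpi}\|\le1$,
\[
V^*-V^{\hpi}\le\eta+\frac\eps2+H\|\bar f\|+H\sqrt T\eta\le\frac\eps2+\frac\eps3+2H\xi\le\eps .
\]
The sample sizes are $\Nt\le Tn$ and $\Nh\le TM$, with $\log|\Pi|=\TO(dH)$. \qed

\subsection{Proof of Theorem~\ref{thm:novice}}

Run Algorithm~\ref{alg:explore}. Define $L$ and $m$ by \eqref{eq:m}, with $\Badv$ in place of $\rmax$ and $\eps_0/H$ in place of $\eps_0$.

For each anchor $\mu^k$, draw $m$ fresh trajectories. In each one choose $h$ uniformly, let $a^1:=a_h$, and draw $a^0\sim\pi^E_h(\cdot|s_h)$. Request $L$ labels for $(h,s_h,a^0,a^1)$. Let $\widehat\Delta_k$ be the average of $H\ell(o)$ over the $m$ trajectories.

By \eqref{eq:pdl} and Lemma~\ref{lem:logit}, the mean of $\widehat\Delta_k$ is within $\eps_0/(3\sqrt T)$ of $V^{\mu^k}-V^{\pi^E}$. The argument of Appendix~\ref{app:traj} now applies with $V^{\pi^E}$ in place of $V^{\pi^0}$. The number of labels is at most $TmL=\TO(e^{\Badv}\Badv^2d^2H^4/\eps^2)$. The $Tm$ additional trajectories do not change the order of $\Nt$. \qed

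\subsection{Proof of Theorem~\ref{thm:lower}}

We chain together $t+1$ combination locks. Let $q:=\lfloor H/(t+1)\rfloor$. Split the steps into $t$ consecutive blocks of length $q$, followed by a last block of length at least $q$. The actions are $\{1,2\}$. The MDP is indexed by a string $u\in\{1,2\}^H$, whose blocks we denote by $u^1,\ldots,u^{t+1}$.

A state is either a \emph{live} state, which records the actions played so far, or an absorbing state $\bot$. At the end of block $j\le t$, the process moves to $\bot$ unless the actions in that block equal $u^j$. The reward is $\one\{a=u_h\}/H$ at live states and $1/H$ at $\bot$. The features are the basis vectors $\mathbf e_a\in\R^3$ at live states and $\mathbf e_3$ at $\bot$.

Every state has $V^*_h=(H-h+1)/H$. Hence $A^*_h(s,a)=-\one\{a\ne u_h\}/H$ at live states, and $A^*_h=0$ at $\bot$. Both $r^*_h$ and $A^*_h$ are therefore linear. A $1/(2H)$-optimal policy must play the entire string $u$ with probability at least $1/2$.

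Draw $u$ uniformly. For $j\le t$, call the episodes between feedback rounds $j-1$ and $j$ \emph{phase $j$}. Consider a modified interaction in which, during phase $j$, the end of block $j$ always leads to $\bot$. The labels follow the same formulas as before.

In the modified interaction, every live state visited up to phase $j$ lies in the first $j$ blocks. So the labels of round $j$ depend on $u$ only through $u^1,\ldots,u^j$. By induction, everything observed up to the end of phase $j$ is independent of $u^j,\ldots,u^{t+1}$. The output is independent of $u^{t+1}$, because this block does not affect the transitions.

The real and modified interactions can be coupled so that they agree until some episode of a phase $j$ plays $u^j$ in block $j$. By the independence just shown, this happens with probability at most $\Nt2^{-q}$.

Given $u^1,\ldots,u^t$, a fixed policy plays $u$ with probability at least $1/2$ for at most two values of $u^{t+1}$. The average success probability of the learner is therefore at most $(\Nt+2)2^{-q}$. If this is at least $1/2$, then $\Nt\ge2^{q-1}-2$. \qed

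\end{document}
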